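\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algo}{Linear-Time Reconstruction Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\C{\mathbb C}\def\R{\mathbb R}
\def\A{\mathcal A}\def\K{\mathcal K}\def\Z{\mathcal Z}\def\PP{\mathcal P}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Phase Retrieval at Fixed Rank $r$ from $(4r+\varepsilon)N$ Intensities:\\ Exact in Linear Time, Stable in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $r\ge1$, fixed $\varepsilon>0$ and large $N$, we give a randomized construction of at most $(4r+\varepsilon)N$ measurement vectors in $\C^N$ whose intensities determine every positive semidefinite matrix of rank at most $r$. The factor $4r$ is optimal, and $r=1$ is ordinary phase retrieval. From noise-free data, a deterministic algorithm recovers every such matrix in $O(N)$ steps, in a real-number model which allows root extraction for polynomials of bounded degree. From noisy data, a randomized algorithm of nearly linear complexity recovers it with an error proportional to the noise. The constant of proportionality depends on $r$ and $\varepsilon$, but not on $N$ or on the eigenvalues of the matrix.
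\end{abstract}

\section{Introduction}

A detector which observes a coherent field $x\in\C^N$ records intensities $|f^*x|^2$. If the field is a mixture of $r$ coherent modes, or a quantum state of rank $r$, it records $f^*Xf$ for a positive semidefinite matrix $X$ of rank $r$. One would like to recover every such $X$ from few measurements, quickly, and in the presence of noise.

The number of measurements alone is well understood. For $r=1$, generic ensembles of $4N-2$ vectors \cite{BCE}, and even of $4N-4$ vectors \cite{CEHV}, are injective. For fixed $r$, at least $4rN-O(\log N)$ measurements are necessary \cite{HMW,KVW}. These results provide no algorithm.

Published algorithms give up something in return. Convex programs are uniformly stable with $CrN$ Gaussian measurements, where $C$ is an unspecified constant \cite{CL,KRT}. There are tractable explicit ensembles of $6N-3$ \cite{BH} and $5N-6$ vectors \cite{Kech}. For rank $r$, the paper \cite{Kech} uses $4r(N-r)+N-2r$ general linear measurements; see also the algebraic decoder in \cite{FS}. These explicit schemes have no dimension-free error bound. Polarization \cite{ABFM} propagates phases in linear time, but ends with a dense least squares problem. Other fast methods assume that the signal is not too small anywhere or is independent of the design \cite{IVW,PYLR}. The smallest rate which permits even polynomial-time recovery was asked for in \cite{FMNW}.

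Our starting point is the scheme of Pohl, Yang and Boche \cite{PYB}. It uses $4N-4$ vectors with two nonzero entries each, solves small overlapping problems, and joins the solutions in $O(N)$ operations. It excludes signals which vanish at certain coordinates, and its error bounds deteriorate near such signals. No sparse ensemble can avoid an exceptional set. Indeed, suppose that at most $N-2$ vectors have a nonzero $j$th entry. Then some $y\ne0$ is orthogonal to all of them and to $e_j$, and $e_j\pm y$ have the same intensities. So every injective measurement matrix has at least $N(N-1)$ nonzero entries.

We show that the linear complexity and the rate $4$ nevertheless survive, up to $\varepsilon$, when the exceptional set is removed, and that the same holds at every fixed rank. Section~\ref{sec:meas} constructs at most $(4r+\varepsilon)N$ vectors and recovers every $X$ from exact data in $O(N)$ steps (Theorem~\ref{thm:exact}). Section~\ref{sec:stab} gives a second, randomized algorithm for the same vectors. It takes $O(IN\log^6N)$ steps and has trace norm error $C(\|\nu\|_1+2^{-I}\|X\|_1)$ under arbitrary noise $\nu$ (Theorem~\ref{thm:stable}). Both results need $r$ and $\varepsilon$ fixed and $N$ large. The vectors are drawn at random once, and they are not Fourier masks.

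Half of the measurements confine each small piece of an encoded signal to a subspace of bounded dimension. The other half connect the pieces. A signal can make most of the connecting problems ambiguous, but it has too few degrees of freedom to spoil all of them, and a small fraction of solvable ones suffices. Several ideas are borrowed. The dimension counts follow \cite{BCE}, the joining of local solutions follows \cite{PYB,ABFM}, and the erasure code is Spielman's \cite{Sp}. Passing from local lists to a global solution is modeled on expander decoding, list recovery and subspace designs \cite{GI,HW,GX}. A Fourier transform followed by a sparse Gaussian matrix was used in \cite{AC}.

\section{Notations and Preliminary Results}

Throughout, $r\ge1$ and $0<\varepsilon\le1$ are fixed, $\theta=\varepsilon/(20r)$, and $N$ is large. Unless stated otherwise, constants depend only on $r$ and $\varepsilon$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_1$ for the $\ell^1$ or trace norm. The set $\PP_r$ consists of the positive semidefinite matrices of rank at most $r$. Vectors $f_1,\dots,f_L$ define the measurement map $\A(X)=(f_l^*Xf_l)_{l\le L}$. If $\sum_l f_lf_l^*\preceq I$, then
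\begin{equation}\label{eq:upper}
\|\A(X)\|_1\le\|X\|_1\qquad\text{for all Hermitian }X.
\end{equation}
For a subspace $U$, let $Q_U$ be the orthogonal projection onto $U^\perp$. If $\dim U=j\le r$, put
\[
\K(U)=\{E=E^*:\ Q_UEQ_U\in\PP_{r-j}\}.
\]
Its elements have rank at most $2r$, and $\K(\{0\})=\PP_r$.

A \emph{step} is an arithmetic operation or comparison on real numbers, a memory access, or the computation of the real roots of a polynomial of bounded degree. A randomized algorithm may also draw Gaussian numbers. The graphs and coefficients defining the ensemble are stored in advance. Matrices of bounded rank are kept in factored form.

We use the following known facts.
\begin{itemize}
\item[(F1)] Dimensions are real dimensions of semialgebraic sets. The dimension of a set is at least that of its projection, and at most that plus the largest fiber dimension. If a subset of $\R^a\times\R^b$ has dimension at most $z+b$, then almost all fibers over $\R^b$ have dimension at most $z$ \cite{BPR}. A bounded semialgebraic set of dimension $z$ is covered by $O(\rho^{-z})$ balls of radius $\rho\le1$ \cite{YC}.
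\item[(F2)] There is an absolute constant $C_e$ such that, for large $n$ and $3\le q\le\sqrt n$ with $nq$ even, some simple $q$-regular graph on $n$ vertices has all nontrivial eigenvalues bounded in modulus by $C_e\sqrt q$ \cite{CGJ}. By the mixing lemma, the number of adjacent pairs in $S\times T$ differs from $q|S||T|/n$ by at most $C_e\sqrt{q|S||T|}$.
\item[(F3)] Let $F$ be the unitary DFT of large even size $n$. There is a set $\Omega$ of $n/2$ frequencies such that $\|(Fz)_\Omega\|^2\ge\|z\|^2/4$ for all $z$ with at most $cn/\log^4n$ nonzero entries \cite[Thm.~3.4]{RV}.
\item[(F4)] Let $G$ have at most $n$ rows and columns and independent centered Gaussian entries. Suppose that the variances are at most $1/\log^2n$ and sum to at most $1$ in every row and column. Then $\|G\|_{\op}$ is bounded by an absolute constant with probability tending to one \cite{BvH}.
\end{itemize}

\begin{lemma}\label{lem:sample}
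Take a graph as in {\rm(F2)}. Let $V_1,\dots,V_n$ be linear maps on $\C^N$ such that $\sum_v\|V_vx\|^2\le\|x\|^2$, and $\sum_{v\notin S}\|V_vx\|^2\ge\kappa\|x\|^2$ whenever $|S|\le\delta n$. If $\dim U\le k$, then all but $4C_e^2k^2n/(\delta\kappa^2q)$ vertices $w$ satisfy
\[
\sum_{v\sim w}\|V_vx\|^2\ge\frac{\kappa q}{2n}\|x\|^2\qquad\text{for all }x\in U.
\]
\end{lemma}

\begin{proof}
Let $R_v$ be the compression of $V_v^*V_v$ to $U$. At most $\delta n$ of these matrices have trace above $k/(\delta n)$. Replace them by zero. Then $\sum_vR_v\succeq\kappa I$ and $\sum_v\|R_v\|^2\le k^2/(\delta n)$. The eigenvalue bound, applied to each matrix entry, gives
\[
\sum_w\Big\|\sum_{v\sim w}R_v-\frac qn\sum_vR_v\Big\|^2\le\frac{C_e^2qk^2}{\delta n}.
\]
An exceptional vertex contributes at least $(\kappa q/2n)^2$ to this sum.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Z$ be a semialgebraic cone of dimension at most $z$, where $z\ge1$. For all $B\ge1$ and $0<\rho\le1$, the points of $\Z^B$ of norm at most $R$ are covered by $(C/\rho)^{zB}$ balls of radius $\rho$. Here $C$ depends only on $\Z$, $z$ and $R$.
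\end{lemma}

\begin{proof}
We may assume $R=1$. For $y\in\Z^B$ in the unit ball put $n_v=\max(1,\lceil\sqrt B\|y_v\|\rceil)$. Then $\sum_vn_v\le2B$, so at most $4^B$ sequences $(n_v)$ occur. By (F1), the points of $\Z$ of norm at most $n_v/\sqrt B$ are covered by $C(n_v/\rho)^z$ balls of radius $\rho/\sqrt B$. Take products and use $\prod_vn_v\le2^B$.
\end{proof}

The next lemma is the construction of \cite{Sp}, applied to erasures over $\C$.

\begin{lemma}\label{lem:erasure}
There are $\alpha>0$ and a matrix $P$ with at most $\theta N$ rows and $\|P\|_{\op}\le1$ such that $P$ and $P^*$ can be applied in $O(N)$ steps, and $x$ can be computed in $O(N)$ steps from $(x,Px)$ with any $\alpha N$ coordinates erased.
\end{lemma}

\begin{proof}
We use standard random bipartite expanders \cite{SS}. For $\beta>0$ there is $\alpha_\beta>0$ such that, for large $n$ and $\beta n\le n'\le n$, there is an $n'\times n$ zero-one matrix $M$ with bounded row and column sums and the following property. Every set $S$ of at most $\alpha_\beta n$ columns is met exactly once by at least $2|S|$ rows. Rescale so that $\|M\|_{\op}\le1/4$.

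Suppose that $x$ has at most $\alpha_\beta n$ erasures and $Mx$ has $e$ erasures. Repeatedly solve an available equation which contains only one unknown. This takes $O(n)$ steps and leaves at most $e/2$ erasures in $x$.

For powers of two $n$, define $T_n:\C^n\to\C^{4n}$ by $T_nx=(x,0)$ if $n$ is at most a large constant $n_0$. Otherwise put
\[
T_nx=(x,\,y,\,M'y),\qquad y=T_{n/2}Mx,
\]
where $M$ and $M'$ halve the dimension. By induction, $\|T_n\|_{\op}\le2$, and $T_n$ and $T_n^*$ take $O(n)$ steps. Let $\alpha'=\min(\alpha_{1/2},1/(2n_0))$. Given at most $\alpha'n$ erasures, use $M'y$ to reduce those of $y$ to $\alpha'n/2$, recover $Mx$ recursively, and then recover $x$. This takes $O(n)$ steps in total.

Finally let $P=T_nM''$, where $n\in(\theta N/8,\theta N/4]$ is a power of two and $M''$ is an $n\times N$ matrix as above. Then $\alpha=\min(\alpha_{\theta/8},\alpha'\theta/8)$ works.
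\end{proof}

\section{Measurement Vectors and Reconstruction}\label{sec:meas}

Put
\[
t=\lceil5r/\theta\rceil+1,\qquad \ell=2rt,\qquad k=\lceil8\ell/\theta\rceil .
\]
The signal will be encoded and cut into groups of a constant length $d\ge k$, chosen in Section~\ref{sec:ens}. It is essential that $\ell$ does not depend on $d$. Let $m=\lceil(2r+\theta)d\rceil$.

\subsection{Local measurements}

For $a_1,\dots,a_m\in\C^d$ write $\A_0(E)=(a_i^*Ea_i)_{i\le m}$. These are too few measurements for injectivity on $\PP_r$, but they determine the range up to a bounded number of dimensions.

\begin{lemma}\label{lem:local}
Almost every $(a_1,\dots,a_m)$ has the following properties.
\begin{itemize}
\item[(a)] For every $U\subset\C^d$ with $\dim U\le r$ and every $b\in\R^m$, there is a subspace $W\supset U$ with $\dim W\le\ell-r$ such that $Q_WEQ_W=0$ for all $E\in\K(U)$ with $\A_0(E)\in\R b$.
\item[(b)] The cone $\Z_0=\{(Z,Z')\in(\C^{d\times r})^2:\A_0(ZZ^*-Z'Z'^*)=0\}$ has dimension at most $2rd+r^2$.
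\end{itemize}
\end{lemma}

\begin{proof}
(a) Start with $W_0=U$. If $W_{i-1}$ lacks the required property, choose a violating matrix $E_i$ and put $W_i=W_{i-1}+\operatorname{range}E_i$. Since $\dim W_{t-1}\le r+2r(t-1)=\ell-r$, it suffices to exclude the existence of $E_1,\dots,E_t$.

The compression of $E_i$ to $W_{i-1}^\perp\subset U^\perp$ is positive semidefinite and nonzero. Hence there are vectors $z_i$ with
\begin{equation}\label{eq:tri}
z_i^*E_iz_i>0,\qquad E_hz_i=0\quad(h<i).
\end{equation}
Applying $E_1,E_2,\dots$ in turn to a linear relation shows that the $z_i$ are independent. On a real affine space $a=a_0+\sum_is_iz_i$, the function $a^*E_ia$ involves only $s_1,\dots,s_i$ and has a positive coefficient of $s_i^2$. So a system $a^*E_ia=c_i$, $i\le t$, has finitely many solutions on each such space. Its solution set in $\C^d$ therefore has dimension at most $2d-t$.

Write $\A_0(E_i)=\lambda_ib$. Each of the $m$ measurement vectors satisfies $(a^*E_ia)_{i\le t}\in\R\lambda$, which confines it to a set of dimension at most $2d-t+1$. The subspace $U$ and each $E_i\in\K(U)$ have at most $2rd$ parameters. Thus the bad tuples $(a_1,\dots,a_m)$ form a set of dimension at most
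\[
2rd(t+1)+t+m(2d-t+1)\le 2dm-\theta d(t-1)+4rd+t\le2dm-rd+t<2dm .
\]

(b) If $ZZ^*=Z'Z'^*$, then $Z'$ is $Z$ times a unitary $r\times r$ matrix. These pairs have dimension at most $2rd+r^2$. Any other pair in $\Z_0$ confines each $a_i$ to a hypersurface. By (F1), for almost every tuple the other pairs have dimension at most $4rd-m\le2rd$.
\end{proof}

\subsection{The outer code}

Let $n\in[2N,4N)$ be a power of two. Define an isometry $J:\C^N\to\C^n$ by placing $x$ on $N$ frequencies outside the set $\Omega$ of (F3) and applying $F^*$. Take a graph as in (F2) with $n$ vertices and degree $q=\lceil\log^5n\rceil$. Let $G$ be the $\lceil\theta N\rceil\times n$ matrix with independent complex Gaussian entries of variance $1/q$ at adjacent pairs $(w,v)$, and zeros elsewhere. Put $H=GJ$ and
\[
Vx=C_0^{-1}(x,\,Px,\,Hx),
\]
where $C_0$ is a sufficiently large absolute constant. Pad $Vx$ with fewer than $d$ zeros and cut it into \emph{groups} $V_1x,\dots,V_Bx\in\C^d$. For large $N$ we have $N\le dB\le(1+3\theta)N\le2N$.

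\begin{lemma}\label{lem:code}
There are $\delta,\kappa_1>0$ independent of $d$, and $\kappa_2\in(0,1)$ depending on $d$, such that the following hold with probability tending to one.
\begin{itemize}
\item[(a)] $\|x\|/C_0\le\|Vx\|\le\|x\|$, and $V,V^*$ can be applied in $O(N\log^5N)$ steps.
\item[(b)] If $|S|\le\delta B$, then $\sum_{v\notin S}\|V_vx\|^2\ge\kappa_1\|x\|^2$ for all $x$. Moreover, $x$ can be computed from $(V_vx)_{v\notin S}$ in $O(N)$ steps.
\item[(c)] For all subspaces $W_v\subset\C^d$ of dimension at most $\ell$, the matrix $\sum_vV_v^*Q_{W_v}V_v$ has fewer than $k$ eigenvalues below $\kappa_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (F4) and the fast Fourier transform.

Let $y=Jx$ and $|S|\le cn/\log^4n$. Since $(Fy)_\Omega=0$, (F3) gives $\|y_S\|^2\le4\|y_{S^c}\|^2$, so $\|y_{S^c}\|^2\ge\|x\|^2/5$. Apply Lemma~\ref{lem:sample} to the coordinates of $J$. For fixed $h$ and any $Y\in\C^{N\times h}$ with orthonormal columns, it shows that all but $o(N)$ of the independent Gaussian rows of $HY$ have covariance at least $I/(10n)$. Bounding their joint density and multiplying by the volume of a ball, we get
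\begin{equation}\label{eq:ball}
\Pr(\|HY-A\|\le\rho)\le(C\rho)^{3h\theta N/2}
\end{equation}
for every fixed matrix $A$ and all small $\rho$.

Now let $\Z\subset\C^{dB\times h}$ be a fixed set. Suppose that, for every $\rho\le1$, its points of norm at most $\sqrt h+1$ are covered by $(C/\rho)^{h\theta N}$ balls of radius $\rho$. We claim that for a small constant $\rho$, with probability tending to one,
\begin{equation}\label{eq:avoid}
\dist(VY,\Z)\ge\rho\qquad\text{for all $Y$ with $h$ orthonormal columns.}
\end{equation}
For each center of the covering, fix a matrix $Y'$ with orthonormal columns such that $Y'/C_0$ is within $2\rho$ of the first $N$ rows of that center, if one exists. This choice is independent of $H$. If (a) holds and \eqref{eq:avoid} fails, then $VY$ is within $2\rho$ of some center. The corresponding $Y'$ has $\|Y-Y'\|\le4C_0\rho$, so $VY'$ is within $C\rho$ of that center. By \eqref{eq:ball}, the probability of this is at most $(C/\rho)^{h\theta N}(C\rho)^{3h\theta N/2}$. This tends to zero when $\rho$ is small.

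For (b), take $h=1$ and let $\Z$ consist of the vectors with at most $\theta N/2$ nonzero coordinates. It has coverings of size $2^{2N}(C/\rho)^{\theta N}$, with $C$ independent of $d$. Put $\delta=\min(\alpha/2,\theta/4)$. Any $\delta B$ groups contain at most $2\delta N$ coordinates, so \eqref{eq:avoid} and Lemma~\ref{lem:erasure} give (b).

For (c), take $h=k$ and let $\Z$ consist of the matrices in which every $d\times k$ group has rank at most $\ell$. One such group has dimension at most $4\ell d$. Lemma~\ref{lem:cover} gives the exponent $4\ell dB\le8\ell N\le k\theta N$. Hence \eqref{eq:avoid} yields $\sum_v\|Q_{W_v}V_vY\|^2\ge\rho^2$ for all $Y$, which proves (c) with $\kappa_2=\rho^2/k$.
\end{proof}

\subsection{The ensemble}\label{sec:ens}

Take a $D$-regular graph as in (F2) on the set $\{1,\dots,B\}$. The \emph{bundle} $w$ is the set of groups adjacent to $w$. The \emph{block} $\Gamma_u$ is the union of the bundles $w\sim u$. A block has at most $D^2$ groups, and a group lies in at most $D^2$ blocks. We write $V_\Gamma$ for the map obtained by stacking the $V_v$, $v\in\Gamma$.

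Put $\gamma=\theta/(5r)$ and $\eta_0=\min(\theta/(6r),\delta/2)$. Choose an even constant $D$, and then $d\ge k$, such that
\begin{equation}\label{eq:par}
\frac{16C_e^2r^2}{\delta\kappa_1^2D}\le\eta_0,\qquad
\frac{2C_e}{\gamma\sqrt D}\le\frac\delta2,\qquad
\theta d\ge\max(4\ell rD^2,\,2r^2+2).
\end{equation}
This order of choices is possible because $\ell$, $\delta$ and $\kappa_1$ do not depend on $d$. By Lemmas~\ref{lem:sample} and~\ref{lem:code}(b), for every subspace $U\subset\C^N$ with $\dim U\le2r$, all but $\eta_0B$ bundles $w$ satisfy
\begin{equation}\label{eq:bundle}
\sum_{v\sim w}\|V_vx\|^2\ge\frac{\kappa_1D}{2B}\|x\|^2\qquad(x\in U).
\end{equation}

Fix $a_1,\dots,a_m$ as in Lemma~\ref{lem:local}, scaled so that $\sum_ia_ia_i^*\preceq I/2$. Draw vectors $g_{u,i}$ independently and uniformly from the ball of radius $(2mD^2)^{-1/2}$ in $\C^{d|\Gamma_u|}$. The ensemble consists of
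\[
\text{the \emph{group vectors} }V_v^*a_i\qquad\text{and the \emph{block vectors} }V_{\Gamma_u}^*g_{u,i},
\]
for $u,v\le B$ and $i\le m$. Its size is
\[
L=2mB\le4(r+\theta)(1+3\theta)N\le(4r+\varepsilon)N.
\]
From now on we fix a $V$ satisfying Lemma~\ref{lem:code}. Then the frame operator is at most $I$, so \eqref{eq:upper} holds.

\subsection{Injectivity and recovery algorithm}

\begin{theorem}\label{thm:exact}
Fix $r$ and $\varepsilon$. With probability tending to one as $N\to\infty$, the above ensemble of at most $(4r+\varepsilon)N$ vectors has the following property. For every $X\in\PP_r$, a deterministic algorithm computes from $\A(X)$, in $O(N)$ steps, a matrix $Z$ with $X=ZZ^*$.
\end{theorem}

\begin{proof}
Write $X=ZZ^*$ with $Z\in\C^{N\times r}$. The \emph{local problem} of block $u$ is to find $Z'\in\C^{d|\Gamma_u|\times r}$ which reproduces the measurements of all groups in $\Gamma_u$ and the $m$ measurements of the block. One solution is $V_{\Gamma_u}Z$. Call $u$ \emph{good} if all solutions have the same Gram matrix $Z'Z'^*$. This matrix then equals $V_{\Gamma_u}XV_{\Gamma_u}^*$.

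We first show that, almost surely, every $Z$ has at least $\gamma B$ good blocks. By Lemma~\ref{lem:local}(a) with $U=\{0\}$, the measurements of a group confine the corresponding rows of $Z'$ to a space of dimension at most $2\ell r$. So for given $Z$, the candidates $Z'$ for one block form a set of dimension at most $2\ell rD^2$.

Suppose that all blocks in a set $T$ fail to be good, and choose for each $u\in T$ a solution $Z'_u$ with a wrong Gram matrix. The possible tuples $(Z,(Z'_u)_{u\in T})$ have dimension at most $2rN+2\ell rD^2|T|$. Given such a tuple, each of the $m|T|$ vectors $g_{u,i}$, $u\in T$, lies in the zero set of a nonzero Hermitian form. By (F1), the vectors for which this can happen form a null set if
\begin{equation}\label{eq:count}
|T|\,(m-2\ell rD^2)>2rN .
\end{equation}
There are finitely many sets $T$. By \eqref{eq:par}, $m-2\ell rD^2\ge(2r+\theta/2)d$, and also $N\le dB$. So almost surely $|T|\le4rB/(4r+\theta)\le(1-\gamma)B$, for all $Z$ at once.

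Next let $r'=\rank X$ and drop columns so that $Z$ has $r'$ independent columns. Let $Z_w$ be the restriction of $VZ$ to bundle $w$. Call $w$ \emph{faithful} if $\rank Z_w=r'$. By \eqref{eq:bundle}, the faithful bundles form a fraction $f\ge1-\delta/2$ of all bundles. Let $g\ge\gamma$ be the fraction of good blocks.

Join a good block $u$ to a faithful bundle $w$ when $u\sim w$. Let the components of this bipartite graph contain fractions $g_i$ of the blocks and $f_i$ of the bundles. Let $e$ be its number of edges. The mixing lemma, applied to the whole graph and to each component, gives
\[
gf-\frac{C_e}{\sqrt D}\le\frac e{DB}\le\sum_i\Big(g_if_i+\frac{C_e}{\sqrt D}\sqrt{g_if_i}\Big)\le g\max_if_i+\frac{C_e}{\sqrt D}.
\]
By \eqref{eq:par}, one component contains at least $(1-\delta)B$ bundles. By regularity, these bundles cover at least $(1-\delta)B$ groups.

It remains to compute. A local problem has bounded size and bounded degree. By quantifier elimination \cite{BPR}, $O(1)$ steps decide whether a block is good and, if so, produce its Gram matrix. Some good block contains a faithful bundle. Therefore $r'$ is the largest rank of a bundle inside a good block, and the faithful bundles inside good blocks can be recognized. If $r'=0$, then $X=0$. Otherwise find the large component by breadth-first search.

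Factoring $Z_wZ_w^*$ for one bundle of this component gives $Y_w=Z_wR$, with an unknown unitary matrix $R$. Suppose that $Y_w=Z_wR$ is known for a faithful bundle in a good block $u$. For any group $v\in\Gamma_u$, the matrix $V_vZZ_w^*$ is part of the Gram matrix of $u$, and
\begin{equation}\label{eq:glue}
V_vZR=(V_vZZ_w^*)\,Y_w(Y_w^*Y_w)^{-1}.
\end{equation}
Traversing the component thus yields $V_vZR$, with a common $R$, for at least $(1-\delta)B$ groups. Lemma~\ref{lem:code}(b), applied to each column, gives $ZR$. Every stage takes $O(N)$ steps.
\end{proof}

\begin{algo}\leavevmode
\begin{enumerate}
\item Solve the local problem of each block. Keep the blocks with a unique Gram matrix.
\item Link the kept blocks through bundles of maximal rank. Select the component with the most bundles.
\item Factor one bundle, and extend the factor through the component by \eqref{eq:glue}.
\item Treat all remaining groups as erased, and decode by Lemma~\ref{lem:erasure}.
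\end{enumerate}
\end{algo}

\begin{remark}
If $X$ is fixed before the $g_{u,i}$ are drawn, the term $2rN$ disappears from \eqref{eq:count}. Then $\lceil\theta d\rceil$ vectors per block make all blocks good almost surely. So the same algorithm recovers a given $X$ from at most $(2r+\varepsilon)N$ intensities.
\end{remark}

\section{Stability Analysis}\label{sec:stab}

We now observe $b=\A(X)+\nu$, where $\nu\in\R^L$ is arbitrary and unknown. The errors in \eqref{eq:glue} could accumulate along a path, so we use a different algorithm for the same ensemble.

\subsection{Some preliminary results}

\begin{lemma}\label{lem:lower}
There is $c_0\in(0,1]$ such that, with probability tending to one, $\|\A(X)\|_1\ge c_0\|X\|_1$ for all Hermitian $X$ with at most $r$ positive and at most $r$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let $\|X\|_1=1$ and write $X=ZZ^*-Z'Z'^*$ with $Z,Z'\in\C^{N\times r}$ and $\|(Z,Z')\|=1$. For $0<\rho\le1/2$, compactness and homogeneity give a constant $C_\rho$ such that
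\[
\dist((Y,Y'),\Z_0)^2\le\rho^2\|(Y,Y')\|^2+C_\rho\|\A_0(YY^*-Y'Y'^*)\|_1
\]
for all $Y,Y'\in\C^{d\times r}$.

Let $\Sigma_\rho$ be the set of those $X$ whose group measurements have $\ell^1$ norm at most $\rho^2/C_\rho$. It does not depend on the $g_{u,i}$. Summing the last inequality over the groups shows that $(VZ,VZ')$ is within $2\rho$ of $\Z_0^B$ when $X\in\Sigma_\rho$. The map $V$ is bounded below, and $(Z,Z')\mapsto X$ is $2$-Lipschitz from the unit sphere to the trace norm. Hence Lemmas~\ref{lem:cover} and~\ref{lem:local}(b) provide a $C\rho$-net of $\Sigma_\rho$, contained in $\Sigma_\rho$, with at most $(C/\rho)^{(2rd+r^2)B}$ elements. Here and below, $C$ is independent of $\rho$.

Fix $X$ in this net and apply \eqref{eq:bundle} to its range. By regularity, at least $(1-\eta_0)B$ blocks contain a bundle satisfying \eqref{eq:bundle}. For these blocks, $X_u=V_{\Gamma_u}XV_{\Gamma_u}^*$ has $\|X_u\|_{\op}\ge c/B$.

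For a standard complex Gaussian vector $g$, the variable $g^*X_ug$ is a linear combination of independent exponential variables. Its density is therefore at most $1/\|X_u\|_{\op}$. The density of $g_{u,i}$ is at most a constant times the Gaussian density. So $\xi_{u,i}=|g_{u,i}^*X_ug_{u,i}|$ satisfies $\Pr(B\xi_{u,i}\le s)\le Cs$ for all $s>0$, and hence $\mathbb E e^{-B\xi_{u,i}/\rho}\le C\rho$. For any constant $C'$ and small $\rho$, independence and Markov's inequality give
\[
\Pr\Big(\sum_{u,i}\xi_{u,i}\le C'\rho\Big)\le e^{C'B}(C\rho)^{(1-\eta_0)mB}.
\]
By \eqref{eq:par}, $(1-\eta_0)m\ge2rd+\theta d/2\ge2rd+r^2+1$. A union bound over the net therefore succeeds for a small constant $\rho$. Taking $C'$ large and using \eqref{eq:upper}, we find that every $X\in\Sigma_\rho$ has block measurements of $\ell^1$ norm at least $\rho$. Outside $\Sigma_\rho$, the group measurements give the bound.
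\end{proof}

We assume from now on that the conclusion of Lemma~\ref{lem:lower} holds. The next lemma is a robust form of Lemma~\ref{lem:local}(a).

\begin{lemma}\label{lem:rule}
For every $\tau>0$ there are a constant $C_\tau$ and a rule, taking $O_\tau(1)$ steps, with the following property. Given $U\subset\C^d$ with $\dim U\le r$ and $b\in\R^m$, it returns $W\supset U$ with $\dim W\le\ell$ and
\[
\tr(Q_WEQ_W)\le\tau\|E\|_1+C_\tau\|\A_0(E)-b\|_1\qquad\text{for all }E\in\K(U).
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with $\dist(\A_0(E),\R b)$ in the last term, for unit vectors $b$. For $b=0$ any unit vector can then be used. Fix $\dim U$, so that the pairs $(U,b)$ form a compact space.

Take one pair and its subspace $W$ from Lemma~\ref{lem:local}(a). We claim that for some $\rho>0$, every pair $(U',b')$ within distance $\rho$ has the following property. If $E\in\K(U')$, $\|E\|_1=1$ and $\dist(\A_0(E),\R b')\le\rho$, then $\|Q_WEQ_W\|_1\le\tau$. Otherwise, letting $\rho\to0$ would give a limit $E\in\K(U)$ with $\A_0(E)\in\R b$ and $Q_WEQ_W\ne0$, which is impossible.

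Thus $W+U'$ satisfies the required inequality on this ball, with the constant $1/\rho$. Finitely many such balls cover the space. The rule finds a ball which contains its input.
\end{proof}

\begin{lemma}\label{lem:step}
For every $\eta>0$ there are $\rho(\eta)\in(0,1/4]$ and a randomized procedure, taking $O_\eta(N\log^6N)$ steps, with the following property. Its input is a subspace $U\subset\C^N$ of dimension $j\le r$ and a vector $b\in\R^L$. Its output is a matrix $E'\in\K(U)$. If some $E\in\K(U)$ has $\|E\|_1\le1$ and $\|\A(E)-b\|_1\le\rho(\eta)$, then $\|E-E'\|_1\le\eta$ with probability at least $1-N^{-10}$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be small, and take $\rho\le\min(\tau,\tau/C_\tau,1/4)$. Write $E=T+S$ with $S=Q_UEQ_U\in\PP_{r-j}$. Then $Q_UTQ_U=0$, $\|T\|\le1$ and $\tr S\le1$.

For each group choose a $j$-dimensional subspace $U_v\supset V_vU$. The compression of $V_vTV_v^*$ to $U_v^\perp$ vanishes, so $E_v=V_vEV_v^*$ lies in $\K(U_v)$. Apply Lemma~\ref{lem:rule} to $U_v$ and the data of the group to obtain $W_v$. Put $M=\sum_vV_v^*Q_{W_v}V_v$, so that $0\preceq M\preceq I$. Since $\sum_v\|E_v\|_1\le1$,
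\[
\tr(MS)=\sum_v\tr(Q_{W_v}E_vQ_{W_v})\le2\tau .
\]
Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $\kappa_2/2$. Then $\tr((I-\Pi)S)\le4\tau/\kappa_2$.

We locate the range of $\Pi$ by subspace iteration \cite{HMT}. Let $\mathcal Y$ be the range of $(I-M)^pG'$, where $G'$ is an $N\times k$ standard complex Gaussian matrix. Let $\Pi_k$ project onto the eigenvectors of the $k$ smallest eigenvalues of $M$. By Lemma~\ref{lem:code}(c), all other eigenvalues are at least $\kappa_2$. With probability at least $1-N^{-10}$, we have $\|G'\|_{\op}\le N$, and the smallest singular value of $\Pi_kG'$ is at least $N^{-11}$.

For a unit vector $y$ in the range of $\Pi$, solve $(I-M)^p\Pi_kG'z=y$. Then $\|z\|\le N^{11}(1-\kappa_2/2)^{-p}$, and therefore
\[
\dist(y,\mathcal Y)\le N^{12}\Big(\frac{1-\kappa_2}{1-\kappa_2/2}\Big)^p\le\tau
\]
for some $p=O_\tau(\log N)$. Consequently $\|Q_{\mathcal Y}S^{1/2}\|\le\tau':=\tau+2\sqrt{\tau/\kappa_2}$.

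The factor $Q_U(I-Q_{\mathcal Y})S^{1/2}$ is within $\tau'$ of $S^{1/2}$. So $S$ is within $2\tau'$, in trace norm, of a matrix in $\PP_{r-j}$ with trace at most one and range in $Q_U\mathcal Y$. This space has dimension at most $k$, so such matrices have a $\tau$-net of size $O_\tau(1)$. For each $S'$ in the net, minimize
\[
\|\A(T'+S')-b\|_1\qquad\text{over Hermitian $T'$ with }Q_UT'Q_U=0,\ \|T'\|\le1 .
\]
This objective is convex and, by \eqref{eq:upper}, $\sqrt{2r}$-Lipschitz. The projected subgradient method reaches its minimum within $\tau$ in $O(\tau^{-2})$ iterations. Each iteration applies the measurement matrix and its adjoint to a bounded number of vectors.

Let $E'=T'+S'$ be the best result. Its residual is at most $\rho+2\tau'+2\tau$. The compression of $E-E'$ to $U^\perp$ is $S-S'$, which has at most $r-j$ eigenvalues of either sign. By interlacing, $E-E'$ has at most $r$ eigenvalues of either sign. Lemma~\ref{lem:lower} gives $c_0\|E-E'\|_1\le2\rho+2\tau'+2\tau$, which is at most $c_0\eta$ for small $\tau$. The cost is dominated by the $O_\tau(\log N)$ applications of $V$ and $V^*$.
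\end{proof}

\subsection{Bounds on the reconstruction error}

Lemma~\ref{lem:step} gives only a fixed accuracy, and $\rho(\eta)$ may be far smaller than $\eta$. We obtain a linear error bound by applying it repeatedly, each time at a gap in the spectrum of the current estimate.

\begin{theorem}\label{thm:stable}
Fix $r$ and $\varepsilon$. With probability tending to one as $N\to\infty$, the ensemble of Theorem~\ref{thm:exact} also has the following property. For every $X\in\PP_r$, every $\nu\in\R^L$ and every integer $I\ge1$, a randomized algorithm which is given only $b=\A(X)+\nu$ and $I$ computes $\widetilde X\in\PP_r$ in $O(IN\log^6N)$ steps. With probability at least $1-IN^{-10}$ over the choices of the algorithm,
\begin{equation}\label{eq:main}
\|\widetilde X-X\|_1\le C\big(\|\nu\|_1+2^{-I}\|X\|_1\big),
\end{equation}
where $C$ depends only on $r$ and $\varepsilon$.
\end{theorem}

\begin{proof}
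Put $K_0=1$ and define, for $s=0,\dots,r$,
\[
\Lambda_s=2+rK_s,\qquad \rho_s=\rho\big(1/(8\Lambda_s)\big),\qquad K_{s+1}=\max(2K_s,\,1+2/\rho_s).
\]
Let $\rho_*=\frac12\min_s\rho_s$. We describe one round. It receives $\Delta>0$ and $Y\in\PP_r$, and returns $Y'\in\PP_r$. We claim that, except with probability $N^{-10}$,
\begin{equation}\label{eq:half}
\|X-Y\|_1\le\Delta,\quad\|\nu\|_1\le\rho_*\Delta\qquad\Longrightarrow\qquad\|X-Y'\|_1\le\Delta/2 .
\end{equation}

One of the $r+1$ intervals $(K_s\Delta,K_{s+1}\Delta]$ contains no eigenvalue of $Y$. Fix such an $s$. Let $Y^+$ be the part of $Y$ belonging to the eigenvalues above $K_{s+1}\Delta$. Let $U$ be its range and $j=\dim U$. Assume the hypothesis of \eqref{eq:half}, and write $X$ in blocks with respect to $U\oplus U^\perp$. Since $Y$ is block diagonal,
\[
X_{11}\succeq(K_{s+1}-1)\Delta\,\mathrm{Id},\qquad\|X_{21}\|\le\Delta .
\]
The matrix $R=X_{21}X_{11}^{-1}X_{12}$ on $U^\perp$ is therefore positive semidefinite, with $\tr R\le\rho_s\Delta/2$. For $j=0$ put $R=0$.

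The Schur complement $X_{22}-R$ belongs to $\PP_{r-j}$. Hence $E=X-Y^+-R$ lies in $\K(U)$, and
\[
\|E\|_1\le\Lambda_s\Delta,\qquad\|\A(E)-(b-\A(Y^+))\|_1\le\tr R+\|\nu\|_1\le\rho_s\Delta .
\]
Apply Lemma~\ref{lem:step} with $\eta=1/(8\Lambda_s)$ to $U$ and $(b-\A(Y^+))/(\Lambda_s\Delta)$. After rescaling, it returns $E'$ with $\|E-E'\|_1\le\Delta/8$. Since $\tr R\le\Delta/8$, we get $\|Y^++E'-X\|_1\le\Delta/4$.

Form $Y'$ by keeping the largest positive eigenvalues of $Y^++E'$, at most $r$ of them. By Lidskii's inequality, $Y'$ is a nearest point of $\PP_r$ in trace norm. This proves \eqref{eq:half}.

If $b=0$, return $0$, for which \eqref{eq:main} follows from Lemma~\ref{lem:lower}. Otherwise start with $Y_0=0$ and $\Delta_0=2\|b\|_1/c_0$. Run $I$ rounds with $\Delta_i=2^{-i}\Delta_0$, and return the iterate $\widetilde X$ with the smallest residual $\|\A(Y_i)-b\|_1$.

If $\|\nu\|_1>c_0\|X\|_1/2$, then $Y_0$ has error at most $2\|\nu\|_1/c_0$. Otherwise $\|X\|_1\le\Delta_0\le3\|X\|_1/c_0$. Then \eqref{eq:half} applies until $i=I$ or $\Delta_i<\|\nu\|_1/\rho_*$. In all cases some iterate has error at most $C(\|\nu\|_1+2^{-I}\|X\|_1)$. By \eqref{eq:upper}, the residual of this iterate, and hence that of $\widetilde X$, obeys a bound of the same form. Lemma~\ref{lem:lower}, applied to $\widetilde X-X$, gives \eqref{eq:main}.
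\end{proof}

\begin{remark}
The dependence on $\nu$ is optimal up to the constant. By \eqref{eq:upper}, two matrices at trace distance $2\sigma$ can produce the same data under noise of $\ell^1$ norm at most $\sigma$. The theorem also covers approximately low rank. For any Hermitian $X'$, apply it to a nearest $X\in\PP_r$ and absorb $\A(X'-X)$ into the noise. This adds $C\|X'-X\|_1$ to the bound.
\end{remark}

\begin{remark}
Let $r=1$, $X=xx^*\ne0$ and $\widetilde X=\widetilde x\widetilde x^*$. Then $\|x\|\min_{|\omega|=1}\|x-\omega\widetilde x\|\le\|X-\widetilde X\|_1$, so
\[
\min_{|\omega|=1}\|x-\omega\widetilde x\|^2\le C\Big(\frac{\|\nu\|^2}{\|x\|^2/N}+4^{-I}\|x\|^2\Big).
\]
All measurement vectors have norm at most one, so this also holds after they are rescaled to unit norm, as in \cite{PYB}. The first term is the high-SNR bound of \cite{PYB}, with the power at one reference coordinate replaced by the mean power of the signal.
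\end{remark}

\section{Summary}

For fixed $r$ and $\varepsilon$ and large $N$, one ensemble of at most $(4r+\varepsilon)N$ vectors serves all positive semidefinite matrices of rank at most $r$. Exact data can be inverted in $O(N)$ steps. Noisy data can be inverted in nearly linear time, with an error bound independent of the dimension and of the spectrum. In this setting, efficiency and stability therefore cost an arbitrarily small increase over the rate needed for injectivity.

No noise bound has been proved for the linear-time algorithm. Several constants come from compactness arguments and quantifier elimination, so the results are asymptotic and do not yet give a practical method. Ranks growing with $N$, an explicit outer code, and a realization by a few masks are not covered.

\end{document}
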